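# Observation-independent regularity estimate and sparse approximation of the pathwise robust DMZ equation for cubic-type sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove *a priori* estimates for the normalized solution of the pathwise robust Duncan-Mortensen-Zakai (DMZ) equation on $\mathbb R^d$ whose constants do not depend on the observation path, the initial law or the time horizon. We assume independent additive noises, coefficients that are analytic in a strip with growth of order at most $p\ge3$, and a sensor whose nontrivial linear combinations all have a sign-changing leading term of degree $p$. For every path on which the filter is defined, each $k$th derivative of its density is then bounded by $C_k(1+1/t+|x|^{p-1})^{(d+k)/2}$. For the scalar cubic sensor, no data can raise the density above $C(1+|x|)$ after time one, and this growth is attained. For linearly coupled networks, a version holds with constants independent of the number of components, on boxes whose radius exceeds a power of its logarithm. The sign condition is necessary for homogeneous sensors with independent components, and the estimate fails after Dirichlet truncation. As a consequence, in fixed dimension a basis of polylogarithmic size, chosen offline, approximates the filter on a given box for all data and all $t\ge1$. If the leading term vanishes only at the origin, then errors in the Yau-Yau algorithm accumulate at most linearly while half of the exact filter's mass stays in a fixed ball.

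## 1 Introduction

Nonlinear filtering asks for the conditional law $\pi_t$ of a state $x_t\in\mathbb R^d$, given the observations up to time $t$, in the model

$$
dx_t=\mathbf f(x_t)\,dt+dv_t,\qquad dy_t=\mathbf h(x_t)\,dt+dw_t. \tag{1.1}
$$

Here $x_0$ has law $\sigma_0$, $y_0=0$, and $v,w$ are independent standard Brownian motions, independent of $x_0$. Constant nondegenerate covariances reduce to this case by a linear change of variables.

The unnormalized conditional density solves the DMZ equation. An exponential transformation turns it into a deterministic equation indexed by the observed path [4], the pathwise robust DMZ (PR-DMZ) equation. The Yau-Yau algorithm [21, 12] solves this equation with a propagator computed offline, and the quantized tensor train (QTT) method [11, 13] compresses the computation. The grid is therefore fixed before any data arrive, and a regularity estimate is needed to justify it.

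The available estimates depend on the data. Pathwise bounds for unbounded sensors go back to Sussmann [18], Fleming and Mitter [6], and Baras, Blankenship and Hopkins [1]. First-order energy estimates are given in [21, 12]. Meng, Wang, Yau and Zhang [13] treat derivatives of all orders for the Dirichlet problem, with constants depending on the horizon $T$ and on $\max_{t\le T}|y_t|$. Their error bound grows exponentially with the number of observations. The analyses in [17, 14] average over the path on a fixed horizon, and the lower bound on the conditional variance in [3] is also an average. Bounds for all data are known where convexity is preserved, as in linear models and the log-concave models of [20].

For a nonlinear sensor, one expects unusual data to produce an arbitrarily sharp filter. This does happen for Brownian motion on the circle with sensor $(\cos x,\sin x)$: by a controllability theorem of Duca, Pozzoli and Urbani [5], suitable paths steer the filter close to any smooth positive density. The cubic sensor, the main benchmark of [13], seems no more rigid. It has no finite-dimensional filter [8], and any finite family of linearly independent unnormalized conditional statistics has a joint density [15].

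We show that the cubic sensor nevertheless obeys a bound that no data can break. Under Assumptions 2.1 and 2.2, which impose analyticity, growth of order $p\ge3$ and a sign-changing leading term,

$$
|D^\alpha\pi_t(x)|\le C_\alpha\big(1+1/t+|x|^{p-1}\big)^{(d+|\alpha|)/2} \tag{1.2}
$$

for every $t>0$, every initial law and every path on which the filter is defined. Every scalar polynomial sensor of odd degree $p\ge 3$ is covered, in any dimension. No ergodicity or observability is required. To our knowledge, (1.2) is new even for $\alpha=0$ and the one-dimensional cubic sensor.

The mechanism is as follows. To sharpen the density near a point, the recent data must be unusually large or oscillatory. Such data are explained far better by a state that has moved a long way off. Hence either the recent data are moderate, or the filter has almost no mass near that point. The argument needs the whole space, and (1.2) fails for the Dirichlet problem even at interior points. The result thus covers fewer sensors than [13], but for them it removes all dependence on the data.

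Section 2 fixes the setting. Section 3 proves the estimates, including a version for networks. Section 4 treats sparse approximation and error propagation. Section 5 discusses the two benchmarks of [13] and the sharpness of the results, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Pathwise robust DMZ model

Write $x=(x^1,\dots,x^N)$ with blocks $x^i\in\mathbb R^n$, so that $d=Nn$. Let

$$
\mathbf f^i(x)=f(x^i)+\sum_jA_{ij}x^j,\qquad \mathbf h^i(x)=h(x^i)\in\mathbb R^m,\qquad A_{ii}=0 .
$$

The case $N=1$ imposes no structure on (1.1). Let $B_R$ be the closed ball of radius $R$ in $\mathbb R^n$, and put $\|x\|_\infty=\max_i|x^i|$ and $\Omega_R=(B_R)^N$.

With $\mathcal L=\frac12\Delta-\operatorname{div}(\mathbf f\,\cdot)$, the PR-DMZ equation for $u=e^{-y_t\cdot\mathbf h}\sigma_t$ reads

$$
\partial_tu=e^{-y_t\cdot\mathbf h}\big(\mathcal L-\tfrac12|\mathbf h|^2\big)\big(e^{y_t\cdot\mathbf h}u\big).
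$$

We work with its Feynman-Kac solution. A *record* is a bounded Borel function $y$ on $[0,t]$ with $y_0=0$. Put $\bar y_r=y_r-y_t$. Under $P$, let $X$ be a Brownian motion with initial law $\sigma_0$, and define

$$
\Phi=y_t\cdot\mathbf h(X_0)-\int_0^t\bar y_r\cdot d\mathbf h(X_r)+\int_0^t\mathbf f(X_r)\cdot dX_r-\frac12\int_0^t\big(|\mathbf f|^2+|\mathbf h|^2\big)(X_r)\,dr .
$$

Then $\sigma_t=E[e^\Phi;X_t\in\cdot\,]$. The record is *admissible* if $Ee^\Phi<\infty$. In that case let $Q=e^\Phi P/Ee^\Phi$, and let $\pi_t$ denote both the law of $X_t$ under $Q$ and its density.

If the signal does not explode, the Kallianpur-Striebel formula shows that almost every observed path is admissible and that $\pi_t$ is the conditional law. A *sampled record* is a right-continuous step function with jumps at $t_j=j\Delta t$. For such a record the same formula gives the Yau-Yau iterates

$$
\sigma_{t_j}=\mathcal K_j\sigma_{t_{j-1}},\qquad \mathcal K_j=e^{(y_{t_j}-y_{t_{j-1}})\cdot\mathbf h}\,e^{\Delta t(\mathcal L-|\mathbf h|^2/2)} .
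$$

The estimates of Section 3 therefore hold for these iterates too, uniformly in $\Delta t$.

### 2.2 Assumptions

Fix an integer $p\ge3$ and constants $\rho\in(0,1]$ and $C_0$.

**Assumption 2.1.** The maps $f$ and $h$ extend holomorphically to $\{z\in\mathbb C^n:|\operatorname{Im}z|<4\rho\}$, where

$$
|D^2f(z)|\le C_0(1+|z|)^{p-2},\qquad |D^3h(z)|\le C_0(1+|z|)^{p-3}.
$$

Moreover, $\sum_j(|A_{ij}|+|A_{ji}|)\le C_0$ for every $i$.

**Assumption 2.2.** There is a homogeneous polynomial map $H$ of degree $p$ with $|Dh-DH|\le C_0(1+|x|)^{p-2}$ on $\mathbb R^n$. For every $a\in\mathbb R^m\setminus\{0\}$, the function $a\cdot H$ takes a positive value.

For odd $p$, the last condition only says that the components of $H$ are linearly independent. Both assumptions hold throughout Sections 3 and 4. Positive constants $c,C$ depend only on $f,h,p,\rho,C_0$, unless stated otherwise. They never depend on $y$, $\sigma_0$, $t$, $R$ or $N$.

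By integration and Cauchy's estimate, on $|\operatorname{Im}z|\le3\rho$ we have $|D^kh|\le C(1+|z|)^{p-\min(k,3)}$ for $k\le4$. The convex cone generated by $H(\mathbb R^n)$ lies in no half-space, so it equals $\mathbb R^m$. Write each coordinate vector and its negative as a sum of values of $H$. This gives $e_1,\dots,e_q\in\mathbb R^n$ with

$$
\sum_lH(e_l)=0,\qquad \sum_l(a\cdot H(e_l))^2\ge c|a|^2\quad(a\in\mathbb R^m). \tag{2.1}
$$

### 2.3 Tensor train format

A function has functional tensor train (FTT) ranks at most $r_1,\dots,r_{d-1}$ if it equals a product $G_1(x_1)\cdots G_d(x_d)$ of $r_{j-1}\times r_j$ matrices, with $r_0=r_d=1$ [16, 2]. The smallest $r_j$ is the separation rank between the first $j$ variables and the others. The QTT ranks of a grid function are defined in the same way, with the binary digits of the indices, listed variable by variable, as arguments [9].

## 3 A priori estimate of the normalized PR-DMZ solution

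Unless stated otherwise, in this section the record is admissible and

$$
R\ge C_*(1+\log N)^{1/(p+1)},\qquad t\ge R^{1-p}, \tag{3.1}
$$

where $C_*$ is a large constant. For $0\le\ell\le R^{1-p}$, we measure the recent data by the continuous, strictly increasing function

$$
\mathcal E(\ell)=R^{2p}\ell+R^{2p-2}\max_i\int_{t-\ell}^t|\bar y^i_r|^2dr .
$$

We also write $X^*(\ell)=\sup_{t-\ell\le r\le t}\|X_r\|_\infty$.

### 3.1 Estimate of the mass in a box

**Freezing the other blocks.** Fix $i$, and condition on $X_0$ and on the paths $X^j$, $j\ne i$. Integrate the terms $\int A_{ji}X^i\cdot dX^j$ in $\Phi$ by parts. Up to a term determined by the conditioning, $\Phi$ then equals $\Phi_0$, where

$$
\Phi_s=\int_s^tb(r,X^i_r)\cdot dX^i_r-\int_s^tU(r,X^i_r)\,dr,
$$

$$
b=f+a_r-\nabla(\bar y^i_r\cdot h),\qquad U=V+\tfrac12\Delta(\bar y^i_r\cdot h).
$$

Here, with $c^j_r=f(X^j_r)+\sum_{k\ne i}A_{jk}X^k_r$,

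$$
a_r=\sum_j\big(A_{ij}X^j_r+A_{ji}^T(X^j_t-X^j_r)\big),
$$

$$
V(r,x)=\tfrac12|h(x)|^2+\tfrac12\Big|f(x)+\sum_jA_{ij}X^j_r\Big|^2+\sum_{j\ne i}\big(c^j_r\cdot A_{ji}x+\tfrac12|A_{ji}x|^2\big).
$$

Call $s$ *calm* if all the frozen blocks stay in $B_{4R}$ on $[s,t]$. For $N=1$ every time is calm. If $s$ is calm, $r\in[s,t]$, $|\operatorname{Im}z|\le3\rho$ and $k\le2$, the holomorphic extensions satisfy

$$
|D^k(f+a_r)|\le C(R+|z|)^{p-k},\qquad |D^kV|\le C(R+|z|)^{2p-k}. \tag{3.2}
$$

When the other blocks are frozen, we drop the index $i$ from $X$ and $\bar y$. Let $P_{s,z}$ be Wiener measure started from $z$ at time $s$, and put $Q_{s,z}=e^{\Phi_s}P_{s,z}/E_{s,z}e^{\Phi_s}$. By the strong Markov property, the conditional $Q$-law of the path after a stopping time $\tau$ is $Q_{\tau,X_\tau}$. The denominator at $(\tau,X_\tau)$ is almost surely finite. Let $\mathcal S$ be the event that the path stays in $B_{4R}$ on $[s,t]$.

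**Lemma 3.1.** There is $C_1$ with the following property. If $s=t-\ell$ is calm and $|z|\le4R$, then

$$
E_{s,z}[e^{\mu\Phi_s};\mathcal S]\le e^{C_1\mathcal E(\ell)/2}\qquad(|\mu|\le2). \tag{3.3}
$$

If moreover $\Gamma,\Gamma'\subset\mathcal S$ and $P_{s,z}(\Gamma')\ge\frac12$, then

$$
Q_{s,z}(\Gamma)\le4e^{C_1\mathcal E(\ell)}P_{s,z}(\Gamma)^{1/2}\,Q_{s,z}(\Gamma'). \tag{3.4}
$$

*Proof.* On $\mathcal S$ we have $\int_s^t(|b|^2+|U|)\,dr\le C\mathcal E(\ell)$. The stochastic exponential of $\mu\int b\cdot dX$ has mean at most one, which gives (3.3). By Cauchy-Schwarz,

$$
E_{s,z}[e^{\Phi_s};\Gamma]^2\le P_{s,z}(\Gamma)\,E_{s,z}[e^{2\Phi_s};\mathcal S],\qquad
P_{s,z}(\Gamma')^2\le E_{s,z}[e^{\Phi_s};\Gamma']\,E_{s,z}[e^{-\Phi_s};\mathcal S].
$$

These imply (3.4). ∎

The next lemma bounds the posterior probability of a fast return, however far the path has gone before.

**Lemma 3.2.** For $0\le\ell'<\ell\le R^{1-p}$ and $0<R_1<R_2\le3R$,

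$$
Q\big(X^*(\ell')\le R_1,\ X^*(\ell)>R_2\big)\le CN\exp\Big(C_1\mathcal E(\ell)-\frac{(R_2-R_1)^2}{16n(\ell-\ell')}\Big).
$$

*Proof.* Put $s=t-\ell$, $s'=t-\ell'$ and $w=(R_2-R_1)/2$. The number $\epsilon=2n\exp(-w^2/(2n(s'-s)))$ bounds the probability that a Brownian motion in $\mathbb R^n$ moves a distance $w$ within time $s'-s$. We may assume $\epsilon\le1/4$, since otherwise the claim is trivial.

On the event in question, the last time at which $\|X\|_\infty=R_2$ lies in $[s,s')$, and some block $i$ attains this value. It suffices to bound the contribution of each $i$ by $4e^{C_1\mathcal E(\ell)}\sqrt\epsilon$.

Freeze the other blocks. Let $\tau_0$ be the smallest time in $[s,s']$ from which they all stay in $B_{R_2}$. If there is no such time, block $i$ contributes nothing. Otherwise $\tau_0$ is nonrandom and calm. We must bound the probability of the event $F$ that $|X|\ge R_2$ somewhere in $[\tau_0,s']$ and $|X|\le R_1$ on $[s',t]$.

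For $k\ge1$, wait from time $\tau_{k-1}$ until $|X|\ge R_2$, and let $\tau_k$ be the next time at which $|X|=R_1+w$. For a path started at $(u,z)$ with $u<s'$ and $|z|=R_1+w$, define

$$
\begin{aligned}
\Gamma&=\{|X|<R_2\text{ on }[u,s'],\ |X|\le R_1\text{ on }[s',t]\},\\
\Gamma'&=\{|X-z|<w\text{ on }[u,s'],\ |X-z|\le R\text{ on }[u,t]\}.
\end{aligned}
$$

Both events lie in $\mathcal S$. Also $P_{u,z}(\Gamma)\le\epsilon$, and $P_{u,z}(\Gamma')\ge\frac12$ because $R$ is large.

Let $\Gamma_k$ be the event that $\tau_k<s'$ and the path after $\tau_k$ lies in $\Gamma$, and define $\Gamma_k'$ likewise. Taking the last $k$ with $\tau_k<s'$ shows that $F\subset\bigcup_k\Gamma_k$. The events $\Gamma'_k$ are disjoint, because $\Gamma_k'$ forces $\tau_{k+1}>s'$. By (3.4), the conditional probabilities satisfy

$$
Q(F)\le4e^{C_1\mathcal E(\ell)}\sqrt\epsilon\,\sum_kQ(\Gamma_k')\le4e^{C_1\mathcal E(\ell)}\sqrt\epsilon .\qquad∎
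$$

Assumption 2.2 enters through the following lower bound. Its proof uses a trial control, in the spirit of [6].

**Lemma 3.3.** Let $s=t-\ell$ be calm, $0<\delta\le\ell$ and $Y>0$. Let $J\subset[s,t]$ be an interval with left endpoint $s+\delta$ and $|J|\le32\delta$. Suppose that

$$
\int_s^t|\bar y|^2\le Y,\qquad \int_J|\bar y|^2\ge Y/8 .
$$

Then for $|z|\le4R$ and $L\ge C$,

$$
\log E_{s,z}e^{\Phi_s}\ge c(LR)^p\sqrt{Y/\delta}-C(LR)^2/\delta-C(LR)^{2p}\ell .
$$

*Proof.* For $l=1,\dots,q$, let $\varphi_l(r)=(r-s)/\delta$ on $[s,s+\delta]$, and afterwards let

$$
\varphi_l(r)=\Big(1-\gamma\int_{J\cap[s,r]}\bar y_u\cdot H(e_l)\,du\Big)^{1/p},\qquad \gamma=c_0/\sqrt{Y\delta}.
$$

Since $\int_J|\bar y|\le\sqrt{32Y\delta}$, a small constant $c_0$ keeps the bracket in $[\frac12,\frac32]$. The paths $g_l=\varphi_le_l$ satisfy $|g_l|\le C$, $\int|g_l'|\le C$ and $\int|g_l'|^2\le C/\delta$.

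We have $H(g_l)=\varphi_l^pH(e_l)$. By (2.1), the contributions of $[s,s+\delta]$ cancel in the following sum, and

$$
-\sum_l\int_s^t\bar y\cdot(H(g_l))'=\gamma\int_J\sum_l(\bar y\cdot H(e_l))^2\ge c\sqrt{Y/\delta}.
$$

Fix $g=g_l$ whose term is at least $1/q$ of this sum.

Put $M=LR$ and $\widetilde X=X+Mg$. The Cameron-Martin formula and Jensen's inequality give

$$
\log E_{s,z}e^{\Phi_s}\ge E_{s,z}\int_s^t\big(M\,b(r,\widetilde X_r)\cdot g'-U(r,\widetilde X_r)\big)dr-\frac{M^2}2\int_s^t|g'|^2 .
$$

By Assumption 2.2, $E_{s,z}|Dh(\widetilde X_r)-M^{p-1}DH(g(r))|\le CM^{p-2}R$. The part of $b$ containing $\bar y$ therefore contributes at least $(c-C/L)M^p\sqrt{Y/\delta}$.

The Laplacian in $U$ costs at most $CM^{p-2}\sqrt{Y\ell}\le CL^{-2}M^p\sqrt{Y/\delta}$. By (3.2), the term $V$ costs at most $CM^{2p}\ell$, and $f+a_r$ costs at most $CM^{p+1}\le C(M^2/\delta+M^{2p}\ell)$. ∎

For $\eta\in(0,\frac14]$, define $\ell_*$ by

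$$
\ell_*\,\mathcal E(\ell_*)=\eta R^2 .
$$

Then $0<\ell_*\le R^{1-p}/2$, and $\mathcal E(\ell)\le\eta R^2/\ell$ for $\ell\le\ell_*$. A small value of $\ell_*$ signals extreme recent data.

**Theorem 3.4 (Extreme data empty the box).** For every sufficiently small $\eta$ there are $\kappa,c,C>0$ such that, under (3.1),

$$
\ell_*\le\kappa R^{1-p}\quad\Longrightarrow\quad \pi_t(\Omega_R)\le CN\exp(-cR^2/\ell_*).
$$

*Proof.* Put $\lambda=R^2/\ell_*$. Then $\mathcal E(\ell_*)=\eta\lambda$ and $R^{2p}\ell_*\le\kappa^2\lambda$. We require $C_1\eta\le1/(32n)$ and $\kappa^2\le\eta/4$.

(**Step 1**) We select a time scale as in Borel's growth lemma [7]. Put $\delta_j=2^{-j}(j+1)^{-4}\ell_*$, $\ell_{-1}=0$ and $\ell_0=\ell_*$. For $j=1,2,\dots$ proceed as follows.

- If $\mathcal E(\ell_{j-1}+\delta_j)\le2^j\eta\lambda$, set $\ell_j=\ell_{j-1}+\delta_j$ and $\nu=j$, and stop.
- Otherwise, choose $\ell_j\in(\ell_{j-1},\ell_{j-1}+\delta_j)$ with $\mathcal E(\ell_j)=2^j\eta\lambda$.

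All $\ell_j$ are at most $2\ell_*$. The procedure stops because $\mathcal E(2\ell_*)<\infty$.

(**Step 2**) Put $R_{-1}=R$ and $R_j=R_{j-1}+R(j+1)^{-2}<3R$. Let $F_j=\{X^*(\ell_j)\le R_j\}$, so that $Q(F_{-1})=\pi_t(\Omega_R)$. Since $(R_j-R_{j-1})^2/\delta_j=2^j\lambda$, Lemma 3.2 gives

$$
Q(F_{j-1}\setminus F_j)\le CN\exp\big(-2^j\lambda/(32n)\big),\qquad 0\le j\le\nu .
$$

These bounds sum to at most $CNe^{-c\lambda}$. It remains to bound $Q(F_\nu)$.

(**Step 3**) Choose $i$ attaining the maximum in $\mathcal E(\ell_{\nu-1})$, and set

$$
s=t-\ell_\nu,\quad \delta=\delta_\nu,\quad J=[t-\ell_{\nu-1},t-\ell_{\nu-2}],\quad Y=2^\nu\eta\lambda R^{2-2p}.
$$

Then $|J|\le\delta_{\nu-1}\le32\delta$ and $\int_s^t|\bar y^i|^2\le Y$. Moreover,

$$
R^{2p-2}\int_J|\bar y^i|^2\ge\mathcal E(\ell_{\nu-1})-\mathcal E(\ell_{\nu-2})-R^{2p}\ell_*\ge2^{\nu-2}\eta\lambda-\kappa^2\lambda\ge2^{\nu-3}\eta\lambda .
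$$

So Lemma 3.3 applies whenever $s$ is calm and $|z|\le4R$. We have

$$
R^p\sqrt{Y/\delta}=\sqrt\eta\,(\nu+1)^{-2}R^2/\delta,\qquad R^2/\delta\ge2^\nu\lambda .
$$

Hence

$$
\log E_{s,z}e^{\Phi_s}\ge\frac{R^2}\delta\Big(c\sqrt\eta\,L^p(\nu+1)^{-2}-CL^2-C\kappa^22^{-\nu}L^{2p}\Big).
$$

Take $L=L_0(\nu+1)^2$. Since $p\ge3$, the first term in the bracket is at least $c\sqrt\eta\,L_0L^2$. Choose $L_0$ so large that the first two terms sum to at least $2$ for every $\nu$. The sequence $2^{-\nu}(\nu+1)^{4p}$ is bounded, so a small $\kappa$ makes the last term at most $1$ in absolute value for every $\nu$.

Thus $E_{s,z}e^{\Phi_s}\ge\exp(2^\nu\lambda)$. By (3.3), $Q_{s,z}(\mathcal S)\le\exp(-2^{\nu-1}\lambda)\le e^{-\lambda}$. On $F_\nu$ the time $s$ is calm and $\mathcal S$ occurs, so $Q(F_\nu)\le e^{-\lambda}$. ∎

### 3.2 Regularity estimate

Fix a block $i$. Write a point of $\mathbb R^d$ as $(x,x')$, where $x\in\mathbb R^n$ is its $i$th block. We regard $\pi_t(x)=\pi_t(x,\cdot)$ as an element of $L^1((B_R)^{N-1})$, with norm $\|\cdot\|$. For $N=1$ this norm is the absolute value.

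**Theorem 3.5 (Observation-independent estimate).** Let Assumptions 2.1 and 2.2 and (3.1) hold. For every initial law and every admissible record, $\pi_t$ has a version that extends holomorphically to $\{x+\mathrm i\xi:|x|<R/2,\ |\xi|<\rho/4\}$. On this set,

$$
\|\pi_t(x)\|\le CR^{(p-1)n/2}, \tag{3.5}
$$

$$
\|\pi_t(x+\mathrm i\xi)\|\le e^{CR^{p-1}|\xi|^2}\|\pi_t(x)\|+e^{-cR^{p+1}}. \tag{3.6}
$$

Apart from its last term, (3.6) is a complex form of a lower bound on $D^2\log\pi_t$ of Li-Yau type [10]. The proof splits $\pi_t$ into a holomorphic part and a small remainder at every time scale.

**Lemma 3.6.** Let $\eta$ be small enough. For each $0<\ell\le\ell_*$ there is an $L^1$-valued holomorphic function $g_\ell$ on $\{x+\mathrm i\xi:|x|<R,\ |\xi|<\rho\}$ such that:

1. $\|g_\ell(x)\|\le C\ell^{-n/2}\pi_t(\Omega_R)$ for $|x|\le R-1$;
2. $\|g_\ell(x+\mathrm i\xi)\|\le e^{C|\xi|^2/\ell}\|g_\ell(x)\|$;
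3. $0\le g_\ell\le\pi_t$ almost everywhere on $\Omega_R$, and $\int_{B_R}\|\pi_t-g_\ell\|\,dx\le CNR^ne^{-cR^2/\ell}$.

*Proof.* (**Step 1**) Freeze the other blocks, and put $s=t-\ell$ and $\omega_r=(r-s)_+/\ell$. Under $P$, the increment $X_t-X_s$ is Gaussian and independent of the path $X-\omega(X_t-X_s)$. Under $Q$, given that path and the event $X_t\in B_R$, the endpoint therefore has density

$$
k(x)=\frac{e^{\Psi(x-X_t)}}{\int_{B_R}e^{\Psi(u-X_t)}du},\qquad
\Psi(\zeta)=\Phi_s(X+\omega\zeta)-\frac{|X_t+\zeta-X_s|^2}{2\ell}.
$$

Here we use any Borel version of $\Phi_s$. Stochastic integrals are preserved under equivalent changes of measure. Hence, almost surely and for almost every real $\zeta$,

$$
\Phi_s(X+\omega\zeta)=\int_s^tb\cdot dX+\frac1\ell\int_s^tb\cdot\zeta\,dr-\int_s^tU\,dr, \tag{3.7}
$$

with $b$ and $U$ evaluated at $(r,X_r+\omega_r\zeta)$.

(**Step 2**) Suppose that $s$ is calm and $X_s=z\in B_{3R}$. Let $M(\zeta)$ be the first integral in (3.7), stopped when $X$ leaves $B_{4R}$. It is a holomorphic $L^2(P_{s,z})$-valued function on $|\operatorname{Im}\zeta|<3\rho$. Its local Taylor series converge almost surely and define a holomorphic version.

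Let $\mathcal D=\{|\operatorname{Re}\zeta|\le2R,\ |\operatorname{Im}\zeta|\le\rho\}$. For $\zeta$ within distance $\rho$ of $\mathcal D$, the real and imaginary parts of each entry of $D^2M(\zeta)$ have quadratic variation at most

$$
C\int_s^t\big(R^{p-2}+R^{p-3}|\bar y|\big)^2dr\le CR^{-4}\mathcal E(\ell)\le\frac C{R^2\ell}.
$$

Hence $E_{s,z}\exp(c_2R^2\ell|D^2M(\zeta)|^2)\le C$, with $c_2>0$ independent of $\eta$. The exponential is subharmonic in $\zeta$. The mean value inequality on balls of radius $\rho$ and Markov's inequality give

$$
P_{s,z}\Big(\sup_{\mathcal D}|D^2M|>1/\ell\Big)\le CR^ne^{-c_2R^2/\ell}. \tag{3.8}
$$

On $\mathcal S$, the Hessians of the other two terms in (3.7) are bounded on $\mathcal D$ by

$$
\frac C\ell\int_s^t\big(R^{p-1}+R^{p-2}|\bar y|\big)dr+C\int_s^t\big(R^{2p-2}+R^{p-3}|\bar y|\big)dr
\le\frac{C\sqrt{\ell\mathcal E(\ell)}}{R\ell}+\frac{C\mathcal E(\ell)}{R^2}\le\frac C\ell .
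$$

(**Step 3**) Return to the full system, and define

$$
G=\Big\{X_t\in\Omega_R,\ X^*(\ell)\le3R,\ \sup_{\mathcal D}|D^2M|\le1/\ell\Big\}.
$$

Apply Lemma 3.2 with $\ell'=0$, $R_1=R$ and $R_2=3R$. Apply also (3.4) and (3.8) with $\Gamma'=\mathcal S$. If $C_1\eta\le\min(1/(32n),c_2/4)$, we obtain

$$
Q(\{X_t\in\Omega_R\}\setminus G)\le CNR^ne^{-cR^2/\ell}. \tag{3.9}
$$

On $G$, the function $\Psi$ is holomorphic on $\mathcal D$, real at real points, and satisfies $|D^2\Psi|\le C/\ell$. Taylor's formula gives $|k(x+\mathrm i\xi)|\le e^{C|\xi|^2/\ell}k(x)$. For $|x|\le R-1$, it also gives

$$
1\ge\int_{|u|\le\sqrt\ell}k(x+u)\,du\ge c\,k(x)\int_{|u|\le\sqrt\ell}e^{u\cdot\nabla\log k(x)}du\ge c\,\ell^{n/2}k(x).
$$

Let $X'_t$ denote the endpoints of the other blocks, and let $g_\ell(x)$ be the density of the measure $E_Q[k(x);G,\ X'_t\in\cdot\,]$. Since $k$ is holomorphic and locally uniformly bounded on $G$, the function $g_\ell$ is holomorphic. (For $R-1<|x|<R$, the last display gives a local bound with a smaller ball.) Properties 1 and 2 follow from those of $k$. Replacing $G$ by $\{X_t\in\Omega_R\}$ in the definition gives $\pi_t(x)$ for almost every real $x$. So (3.9) gives property 3. ∎

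From now on $\eta$ and $\kappa$ are fixed so that Theorem 3.4 and Lemma 3.6 hold.

*Proof of Theorem 3.5.* For $\ell\le\ell_*$ we have $R^2/\ell\ge R^{p+1}$. By (3.1), a large $C_*$ lets us absorb any factor $CNR^n\ell^{-n/2}e^{C/\ell}$ into $e^{-cR^2/\ell}$, at the price of decreasing $c$.

The difference $g_{\ell/2}-g_\ell$ is bounded by $e^{C/\ell}$ for $|x|\le R-1$ and $|\xi|<\rho$. Its norm has integral at most $e^{-cR^2/\ell}$ over $B_R$. Lemma A.1 yields

$$
\|(g_{\ell/2}-g_\ell)(x+\mathrm i\xi)\|\le e^{-cR^2/\ell}\qquad(|x|<R/2,\ |\xi|<\rho/4).
$$

Sum over $\ell=2^{-j}\ell_*$. The functions $g_\ell$ converge uniformly on this set to a holomorphic function. By property 3 the limit is a version of $\pi_t$, and

$$
\|\pi_t-g_{\ell_*}\|\le2e^{-cR^2/\ell_*}.
$$

If $\ell_*>\kappa R^{1-p}$, then (3.5) and (3.6) follow from properties 1-3 with $\ell=\ell_*$. If $\ell_*\le\kappa R^{1-p}$, then properties 1 and 2 and Theorem 3.4 give $\|g_{\ell_*}(x+\mathrm i\xi)\|\le e^{-cR^2/\ell_*}$. In that case $\|\pi_t(x+\mathrm i\xi)\|\le e^{-cR^{p+1}}$. ∎

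**Corollary 3.7 (Global estimates).** Let $N=1$ and $\Lambda=1+1/t+|x|^{p-1}$. For every $t>0$, every initial law, every admissible record and $|\alpha|=k\ge0$,

$$
|D^\alpha\pi_t(x)|\le C^{k+1}k!\,\Lambda^{(d+k)/2},\qquad
\int_{\mathbb R^d}\Lambda^{-k/2}|D^\alpha\pi_t|\,dx\le C^{k+1}k!.
$$

*Proof.* For any $N$, use Cauchy's formula on a polydisc of radius $r=cR^{-(p-1)/2}$. By (3.6), for $|x|\le R/4$,

$$
\|D^\alpha\pi_t(x)\|\le Ck!\,r^{-k}\Big(\operatorname*{avg}_{\theta\in[0,2\pi]^n}\|\pi_t(x+r\cos\theta)\|+e^{-cR^{p+1}}\Big), \tag{3.10}
$$

where the cosine acts coordinatewise. Taking $R=C\Lambda^{1/(p-1)}$ and using (3.5) gives the first bound.

For the second, put $R_j=2^jC_*(1+1/t)^{1/(p-1)}$. Integrate (3.10) with $R=R_0$ over $B_{R_0/4}$, and with $R=R_j$ over $B_{R_j/4}\setminus B_{R_j/8}$ for $j\ge1$. On each of these sets $\Lambda$ is comparable to $R_j^{p-1}$. Their unit neighbourhoods have bounded overlap, and $\sum_jR_j^de^{-cR_j^{p+1}}\le C$. ∎

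**Corollary 3.8 (Networks).** Under (3.1), for every admissible record, every block $i$ and $|\alpha|=k$,

$$
\int_{\Omega_R}|D^\alpha_{x^i}\pi_t|\,dx\le C^{k+1}k!\,R^{(p-1)k/2}. \tag{3.11}
$$

If moreover $\pi_t(\Omega_R)\ge\frac12$, then $\operatorname{Var}_{\pi_t}(e\cdot x^i)\ge cR^{1-p}$ for every unit vector $e\in\mathbb R^n$. The constants do not depend on $N$.

*Proof.* Integrating (3.10), with $4R$ in place of $R$, gives (3.11).

Let $\chi$ be a $1$-Lipschitz cutoff with $1_{B_R}\le\chi\le1_{B_{2R}}$. The function $\chi(x)\|\pi_t(x)\|$ lies below the density of $x^i$ and has mass at least $\frac12$. By (3.11) at radius $2R$, its gradient has $L^1$ norm at most $CR^{(p-1)/2}$. Its marginal in direction $e$ is therefore bounded by $CR^{(p-1)/2}$. Every interval of length $cR^{-(p-1)/2}$ thus misses mass at least $\frac14$. ∎

## 4 Sparse approximation and error propagation

### 4.1 Sparse approximation

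**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold. The following are true for every $t\ge1$, every initial law and every admissible record.

1. Let $N=1$, $R\ge2$, $0<\varepsilon<\frac12$, $L=\log(R/\varepsilon)$ and
$$
K=\big\lceil C\big(R^{(p+1)/2}\sqrt L+RL\big)\big\rceil .
$$
The Chebyshev series of $\pi_t$ on $[-R,R]^d$, truncated to degree less than $K$ in each variable, has uniform error at most $\varepsilon$. Its FTT ranks are at most $K^{\min(j,d-j)}$. Its QTT ranks on every uniform dyadic grid are at most $K^{\lceil d/2\rceil}$.

2. Let $n=1$, $N=d$, and let $R$ satisfy (3.1). Replacing $\pi_t$ by its cell averages on a uniform grid of mesh $\Delta x$ in $[-R,R]^d$ causes an $L^1$ error on this box of at most $CdR^{(p-1)/2}\Delta x$. Here $C$ is independent of $d$.

*Proof.* (1) Put $\xi=c\min(1,\sqrt{L/R^{p-1}})$. Consider the product of the Bernstein ellipses with foci $\pm R$ and semi-minor axis $\xi$. By Theorem 3.5 at radius $CR$, the density is holomorphic there and bounded by $e^{CL}$.

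Its Chebyshev coefficient of multi-index $\mathbf k$ is therefore at most $2^de^{CL}(1+\xi/R)^{-|\mathbf k|_1}$. Since $R/\xi\le CR^{(p+1)/2}$, the discarded coefficients sum to at most $e^{CL}(1+\xi/R)^{-K}$. This is at most $\varepsilon$ once $K\ge CRL/\xi$.

Counting monomials on either side of a cut gives the FTT ranks. A QTT cut inside the $j$th variable writes that variable as a coarse part plus a fine part. The polynomial has degree less than $K$ in each part, as in [9]. So the rank is at most $\min(K^j,K^{d-j+1})$.

(2) Averaging in the variable $x_i$ is an $L^1$ contraction, and its error on $\pi_t$ is at most $\Delta x\int_{\Omega_R}|\partial_i\pi_t|$. Telescope over $i$ and use (3.11). ∎

**Remark 4.2.** Extreme data can carry the filter out of the box, but they cannot create finer structure inside it. The rank bounds in part 1 remain exponential in $d$.

### 4.2 Error propagation

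Theorem 3.4 also controls how numerical errors are amplified. For $\theta>0$ and a signed measure $e$, put $\|e\|_\theta=\int\exp(\theta|x|^{p+1})\,d|e|$.

**Theorem 4.3.** Let $N=1$, let Assumptions 2.1 and 2.2 hold, and suppose that $H(x)\ne0$ for $x\neq0$. For each $\theta>0$ there are $c,C>0$ with the following property.

Let $R\ge C$, $\Delta t\le cR^{1-p}$ and $t_{j_0}\ge1$. Take a sampled record whose exact iterates $\pi_j=\pi_{t_j}$ exist and satisfy $\pi_j(B_R)\ge\frac12$ for $j_0\le j\le j_1$. Let $\hat\pi_j$ be signed measures of total mass one, with defects

$$
e_{j_0}=\hat\pi_{j_0}-\pi_{j_0},\qquad e_j=\hat\pi_j-c_j\mathcal K_j\hat\pi_{j-1}\quad(j>j_0),
$$

where the $c_j\ne0$ are arbitrary. If

$$
\varepsilon:=\exp(CR^{p+1})\sum_{j=j_0}^{j_1}\|e_j\|_\theta\le\tfrac14,
$$

then $|\hat\pi_{j_1}-\pi_{j_1}|(\mathbb R^d)\le4\varepsilon$.

*Proof.* Below, $\Theta$ denotes quantities of the form $\exp(CR^{p+1})$, and $s,s'$ are sampling times in $[t_{j_0},t_{j_1}]$.

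(**Step 1**) Put $\ell_R=\kappa R^{1-p}$. By Theorem 3.4, $\ell_*>\ell_R$ at every time $s$. Hence

$$
\int_{s-\ell_R}^s|y_r-y_s|^2dr\le CR^2\ell_R .
$$

Comparing two overlapping windows gives $|y_s-y_{s'}|\le CR$ whenever $|s-s'|\le\ell_R/2$. Let $\ell\in[\ell_R/4,\ell_R/2]$ be a multiple of $\Delta t$.

(**Step 2**) Let $G_{s,s'}$ be the adjoint of the product of the $\mathcal K_j$ with $s<t_j\le s'$. Taking $s'$ as the terminal time,

$$
G_{s,s'}\phi(z)=e^{-\bar y_s\cdot h(z)}E_{s,z}[e^{\Phi_s}\phi(X_{s'})].
$$

Suppose that $s'-s\le\ell$, and write $\langle x\rangle=(R^2+|x|^2)^{1/2}$. Since $|\bar y|\le CR$ and $|H(x)|\ge c|x|^p$,

$$
\tfrac12|b|^2-U\le-c\langle x\rangle^{2p}+CR\langle x\rangle^{2p-1}\le CR^{2p}. \tag{4.1}
$$

Thus $E_{s,z}e^{\Phi_s}\le\Theta$, while $|\bar y_s\cdot h(z)|\le CR\langle z\rangle^p$. For $z\in B_R$, the event $\mathcal S\cap\{X_{s'}\in B_R\}$ has probability at least $\frac14$. Using (3.3) and Cauchy-Schwarz for the second bound, we get

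$$
G_{s,s'}1(z)\le\Theta e^{\theta|z|^{p+1}},\qquad \inf_{B_R}G_{s,s'}1_{B_R}\ge\gamma:=e^{-CR^{p+1}}. \tag{4.2}
$$

Now let $s'-s=\ell$ and $G=G_{s,s'}$. Put $\psi(r,x)=\theta_0\big(2(r-s)/\ell-1\big)\langle x\rangle^{p+1}$. For a small constant $\theta_0>0$, (4.1) implies

$$
\partial_r\psi+\tfrac12\Delta\psi+\tfrac12|b+\nabla\psi|^2-U\le CR^{2p}.
$$

Itô's formula gives $E_{s,z}e^{\Phi_s+\psi(s',X_{s'})}\le\Theta e^{\psi(s,z)}$. Therefore $G(e^{\theta_0|x|^{p+1}})\le\Theta$ on all of $\mathbb R^d$. We can thus fix $R'=C'R\ge R$ with $G1_{\{|x|>R'\}}\le\gamma/4$.

For $0\le\phi\le1$ and $I=\int_{B_{R'}}\phi$, we claim that

$$
\sup G\phi\le\Theta I+\gamma/4,\qquad \inf_{B_R}G\phi\ge I^2/\Theta . \tag{4.3}
$$

The first bound follows from $G1\le\Theta$ and Corollary 3.7, applied at time $\ell$ with initial law $\delta_z$. For the second, take $\mathcal S$ at radius $R'$. A Brownian bridge between points of $B_{R'}$ stays in $B_{4R'}$ with probability at least $\frac12$. Hence $E_{s,z}[\phi(X_{s'});\mathcal S]\ge I/\Theta$. Now use Cauchy-Schwarz, $\phi^2\le\phi$, and the computation that proves (3.3), which gives $E_{s,z}[e^{-\Phi_s};\mathcal S]\le\Theta$.

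(**Step 3**) The following iteration is of a kind familiar for Feynman-Kac semigroups; compare [19]. Fix a terminal sampling time $T\le t_{j_1}$ and put $v_s=G_{s,T}1$. Let

$$
M_k=\sup v_{T-k\ell},\qquad \mu_k=\inf_{B_R}v_{T-k\ell}.
$$

Then $M_0=\mu_0=1$, and $\mu_{k+1}\ge\gamma\mu_k$ by (4.2). Applying (4.3) to $v_{T-k\ell}/M_k$ gives

$$
M_{k+1}\le\Theta\sqrt{\mu_{k+1}M_k}+\gamma M_k/4\le(\Theta^2/\gamma)\mu_{k+1}+\gamma M_k/2 .
$$

So $M_{k+1}/\mu_{k+1}\le\Theta^2/\gamma+M_k/(2\mu_k)$, and these ratios are at most $\exp(CR^{p+1})$. One shorter step, controlled by (4.2), together with $\pi_s(B_R)\ge\frac12$, now gives for every $s\le T$

$$
v_s(z)\le\Theta\,e^{\theta|z|^{p+1}}\int v_s\,d\pi_s . \tag{4.4}
$$

(**Step 4**) Rescale $\mathcal K_j$, and $c_j$ inversely, so that $\mathcal K_j\pi_{j-1}=\pi_j$. By (4.4), the measure $\mathcal K_k\cdots\mathcal K_{j+1}e$ has total variation at most $\Theta\|e\|_\theta$. Put $\beta_{j_0}=1$ and $\beta_j=\beta_{j-1}/c_j$. Then

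$$
\beta_k\hat\pi_k=\pi_k+\sum_{j=j_0}^k\beta_j\,\mathcal K_k\cdots\mathcal K_{j+1}e_j .
$$

The sum has total variation at most $\varepsilon\max_j|\beta_j|$. Comparing total masses gives $|\beta_k-1|\le\varepsilon\max_j|\beta_j|$, so every $\beta_k$ lies in $[\frac23,\frac43]$. The final error is at most $\frac32\cdot2\cdot\frac43\varepsilon=4\varepsilon$. ∎

**Remark 4.4.** The amplification factor is independent of the number of steps, of $\Delta t$ and of the record. The defects may come from truncation, finite differences or QTT rounding. We do not estimate them for a particular scheme.

## 5 Examples and sharpness

### 5.1 Cubic sensor

The benchmark of [13, Section 5.1] has drift $-0.6x_i-0.1x_{i+1}+\sin x_i$ and sensors $x_i^3$. After rescaling the noises, it satisfies both assumptions with $p=3$, $n=1$ and $N=d$. It also satisfies them as a single block, and its leading term vanishes only at the origin. Its initial density is proportional to $e^{-5|x|^4}$. Every record is then admissible, by (4.1) with $R$ chosen according to the record.

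All the results above therefore apply. In particular, for $t\ge1$ and $R\ge C(1+\log d)^{1/4}$,

$$
\int_{[-R,R]^d}|\partial_i^k\pi_t|\,dx\le C^{k+1}k!\,R^k ,
$$

with one constant $C$ for all records, times and dimensions.

**Proposition 5.1.** Let $d=1$, $f=0$ and $h=x^p$ with $p\ge3$ odd. The power of $|x|$ in the bound $\pi_t(x)\le C(1+|x|)^{(p-1)/2}$, $t\ge1$, cannot be lowered.

*Proof.* Let $a\ge1$ and $w=a^{-(p-1)/2}$. Let $\phi>0$ be the ground state of $-\frac12\partial^2+\frac12(x^p-a^p)^2$, with $\|\phi\|_2=1$. For $y_t=a^pt$ and $\sigma_0=\phi/\|\phi\|_1$, we have $\pi_t=\sigma_0$ for all $t$.

A test function of width $w$ centred at $a$ shows that the ground energy is at most $Ca^{p-1}$. Since $|x^p-a^p|\ge\frac12a^{p-1}|x-a|$, it follows that $\int(x-a)^2\phi^2\le Cw^2$. Cauchy-Schwarz gives $\|\phi\|_1\le C\sqrt w$. Chebyshev's inequality gives a point within $Cw$ of $a$ where $\phi\ge c/\sqrt w$. At that point $\pi_t\ge c/w$. ∎

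**Proposition 5.2.** Take $f=0$, $h=x^3$ and $\sigma_0=\delta_0$, with zero Dirichlet condition on $(-1,1)$. There are step records along which the normalized solution at time one converges weakly to the point mass at $2\sqrt2-2$.

*Proof.* Let the record jump by $\lambda$ at time $1-\tau$ and by $-1/(12\tau)$ at time $1$. As $\lambda\to\infty$, the law at time $1-\tau$ concentrates at $z=1$, and it still does so after multiplication by $1-z$ and normalization.

By the method of images, the Dirichlet heat kernel from $z$ to $x$, divided by $1-z$, converges as $z\to1$ to a multiple of

$$
\sum_{k\in\mathbb Z}(1-x+4k)\,e^{-(1-x+4k)^2/(2\tau)} .
$$

For small $\tau$, this sum is at most $Ce^{-(1-x)^2/(2\tau)}$ on $(-1,1)$, and is comparable to that function on compact subsets. The potential $x^6/2$ changes the kernel by a factor in $[e^{-\tau/2},1]$.

After the second jump, the exponent is $-\tau^{-1}\big((1-x)^2/2+x^3/12\big)$. Its unique maximum on $[-1,1]$ is at $2\sqrt2-2$. Let $\lambda\to\infty$ and then $\tau\to0$. ∎

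Dependence on the observations is thus unavoidable for the normalized Dirichlet solution. For the cubic sensor, it is caused by the truncation.

### 5.2 Multi-mode problem

**Proposition 5.3.** Let $N=1$ and let Assumption 2.1 hold. Suppose that $h$ is a homogeneous polynomial map of degree $p\ge3$ with linearly independent components. Then $\pi_1$ is locally bounded, uniformly over initial laws and admissible records, if and only if Assumption 2.2 holds.

*Proof.* Sufficiency is Corollary 3.7. If Assumption 2.2 fails, there is $a$ with $a\cdot h\le0$ and $a\cdot h\not\equiv0$. Let $\phi$ be the continuous, positive, integrable density $\sigma_1$ for $\sigma_0=\delta_0$ and the zero record. A single jump $\lambda a$ at time one gives

$$
\pi_1(0)=\phi(0)\Big/\int e^{\lambda a\cdot h}\phi\,dx .
$$

The zero set of $a\cdot h$ is Lebesgue null, so the integral tends to zero as $\lambda\to\infty$. ∎

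The multi-mode benchmark of [13, Section 5.2] behaves in the same way. Its sensors $x_i^2+\cos x_i$ are all minimized only at $x=0$. A jump $-\lambda(1,1,1)$ therefore drives the filter to $\delta_0$ as $\lambda\to\infty$, and no observation-independent estimate exists for that model.

## 6 Conclusions

Under Assumptions 2.1 and 2.2, the smoothness of the normalized filter at a point is bounded in terms of that point and $1/t$ alone, whatever the data and the initial law. For the cubic sensor, the resolution needed to represent the filter on a given box can therefore be fixed offline. While half of the exact filter's mass stays in a fixed ball, errors in the Yau-Yau iteration accumulate at most linearly. The estimate fails for the Dirichlet truncation and for the multi-mode benchmark. Sign-changing sensors of at most quadratic growth, and rank bounds polynomial in the dimension, are not covered here.

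## Appendix A. Propagation of smallness

**Lemma A.1.** There are $C$ and $\vartheta\in(0,1)$, depending only on $n$ and $\rho$, with the following property. Let $x\in\mathbb R^n$, and let $D$ be a holomorphic Banach-valued function on the complex ball $|z-x|<\rho$ with $\|D\|\le M$. If the integral of $\|D\|$ over the real points of the ball is at most $\epsilon M$, where $\epsilon\le1$, then

$$
\|D(x+\mathrm i\xi)\|\le C\epsilon^\vartheta M\qquad(|\xi|\le\rho/4).
$$

*Proof.* Take $M=1$. By Cauchy's estimate, $D$ is $C$-Lipschitz on $|z-x|\le3\rho/4$. Suppose that $\|D(u)\|=a$ at a real point with $|u-x|\le\rho/2$. Then $\|D\|\ge a/2$ on a real ball of radius $ca$, so $a\le C\epsilon^{1/(n+1)}$.

For $\xi\ne0$, the function $\log\|D(x+\zeta\xi/|\xi|)\|$ is subharmonic and nonpositive on the upper half-disc $|\zeta|<\rho/2$. The harmonic measure of the diameter, seen from $\zeta=\mathrm i|\xi|$, is bounded below. The maximum principle gives the claim. ∎
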